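# Sharp Accuracy Limits for Cruise Control on Lane-Free Ring-Roads with Individual Set-Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known cruise controllers for lane-free ring-roads drive all angular speeds to one common set-point and all relative orientations to zero. The paper determines how much of this property survives when the vehicles have different set-points. We consider a ring-road of radius $R$ and fixed width, on which $\ell\ge2$ vehicles fit abreast, and a fixed number $k>\ell$ of classes with separated set-points. Then no controller can drive both the speed error $e$ and the orientation error $\theta$ to zero. For small errors, the optimal trade-off is $(e+\theta^2)(\theta R)^{\ell-1}\asymp1$ for the worst set-points, and $(e+\theta^2)(\theta R)^{\ell}\asymp1$ for all but an arbitrarily small fraction of the set-points. The trade-off is governed by integer resonances among the set-points. The lower bounds hold for all inputs and all initial conditions. They are matched by centralized inputs, from every initial condition, for up to $cR$ vehicles, where $c>0$ is a small constant.

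## 1. Introduction

In lane-free traffic, automated vehicles may use the entire surface of the road. Decentralized cruise controllers with global guarantees were designed for straight roads in [7], [8], and for ring-roads by Theodosis, Karafyllis and Papageorgiou in [15]; see also the survey [10]. The controllers of [15] avoid collisions, align each vehicle with the road, and bring all angular speeds to a common set-point. Thus the traffic ultimately rotates like a rigid body.

Real vehicles have different desired speeds. Individual set-points were allowed for open roads in [9], where safety is proved in general and convergence is proved for equal set-points. Strategies that order vehicles laterally by desired speed have been simulated on a beltway in [13], and the dependence of capacity on road width is studied in [12]. To our knowledge, no sharp bounds are available for the accuracy with which individual set-points can be followed on a ring-road.

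A qualitative obstruction is known. By Kronecker's theorem, runners with constant, rationally independent speeds on a circular track gather again and again in an arbitrarily short arc; see [4, Theorem 4]. The waiting time is estimated by the theory of ergodization times for linear flows on tori, [1], [2], [3]. These results concern uncontrolled motion, whereas a controller may use small errors to prevent such gatherings.

In this paper we find how large these errors must be when the classes outnumber the $\ell$ vehicles that fit abreast. We show that:

- If the errors $e,\theta$ are small, then the set-points of every $\ell+1$ classes lie within $e+\theta^2/2$ of an integer resonance of order $O(\theta R)$ (Theorem 1).
- Simultaneous resonances of this kind are also sufficient, up to constants, for a small but positive density of vehicles (Theorem 2). For $\ell+1$ classes this gives a criterion for every choice of set-points.
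- For any fixed number of classes, the worst-case and typical trade-offs are those stated in the abstract (Theorems 3 and 4).

The lower bounds apply to every controller. The inputs that attain them are planned centrally, and we do not claim that a decentralized feedback attains them.

Section 2 describes the model, and Section 3 states the results. Section 4 compares them with the straight-road and common set-point cases, and Section 5 treats an example. The proofs are collected in Section 6, and Section 7 concludes.

**Notation.**

∗ $|x|_1$ and $|x|_\infty$ are the usual norms of a vector, and $m\cdot x$ is the scalar product.

∗ For $x\in\mathbb R$, $\langle x\rangle$ is the distance of $x$ from the nearest integer, and $x_+=\max(x,0)$.

∗ For a norm $N$ on a finite-dimensional space, $N^*$ is the dual norm and $\mathrm{dist}_N$ is the induced distance. For a full-rank lattice $\Lambda$, the dual lattice $\Lambda^*$ consists of the linear functionals that are integer-valued on $\Lambda$.

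∗ $f\asymp g$ means that $f/g$ lies between two positive constants.

## 2. Model and Problem Formulation

We use the bicycle model of [15] in polar coordinates:

$$\dot r_i=-v_i\sin s_i,\quad \dot\varphi_i=\frac{v_i}{r_i}\cos s_i,\quad \dot s_i=\frac{v_i}{\sigma_i}\tan\delta_i-\frac{v_i}{r_i}\cos s_i,\quad \dot v_i=F_i, \tag{2.1}$$

for $i=1,\dots,n$. Here $(r_i,\varphi_i)$ is the position of vehicle $i$, $v_i$ is its speed, $s_i$ is its orientation relative to the road, and $\sigma_i>0$ is its length. The inputs $F_i$ and $\delta_i\in(-\pi/2,\pi/2)$ are piecewise continuous.

All pairs of vehicles have the same safety distance and the same weight $p>0$. We choose units in which the safety distance and the speed limit equal $1$. The road has outer radius $R$ and width $W\le R/2$. For a given $\Theta\in(0,\pi/2)$, the state space $\Omega$ is defined by

$$R-W<r_i<R,\qquad 0<v_i<1,\qquad |s_i|<\Theta,\qquad d_{i,j}>1\quad(i\ne j),$$

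where

$$d_{i,j}=\sqrt{p(r_i-r_j)^2+2r_ir_j\big(1-\cos(\varphi_i-\varphi_j)\big)}.$$

States that differ by multiples of $2\pi$ in the angles $\varphi_i$ are identified. Set $g=1/\sqrt p$ and $X_i=\varphi_i/2\pi$. Since $r_i>R/2$ and $\sin\pi x\ge2x$ on $[0,1/2]$, we have

$$d_{i,j}\ge\max\big\{|r_i-r_j|/g,\ 2R\langle X_i-X_j\rangle\big\}. \tag{2.2}$$

We assume that, for an integer $\ell\ge2$,

$$(\ell-1)g<W<\ell g. \tag{2.3}$$

Thus $\ell$ vehicles fit abreast, but $\ell+1$ do not.

The vehicles form $k\ge\ell+1$ non-empty classes, and $a(i)$ denotes the class of vehicle $i$. Class $a$ has the angular speed set-point $\omega_a^*=u_a/R$. The vector $u$ belongs to

$$U=\{u\in\mathbb R^k:\ u_-\le u_1,\ \ u_{a+1}-u_a\ge\gamma\ \ (1\le a<k),\ \ u_k\le u_+\},$$

where $0<u_-<u_+<1$ and $0<(k-1)\gamma<u_+-u_-$. We equip $U$ with Lebesgue measure normalized to total mass $1$.

Unless stated otherwise, constants depend only on $p,W,\Theta,k,u_\pm,\gamma$. In particular, they do not depend on $R$, $n$, $u$ or the sizes of the classes.

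**Problem Statement:** Determine the pairs $e,\theta\ge0$ for which (2.1) has a solution with the following properties.

(P1) *Safety:* the solution is defined and remains in $\Omega$ for all $t\ge0$.

(P2) *Accuracy:* for $i=1,\dots,n$,

$$\limsup_{t\to+\infty}R\left|\frac{v_i(t)}{r_i(t)}-\omega^*_{a(i)}\right|\le e,\qquad \limsup_{t\to+\infty}|s_i(t)|\le\theta .$$

We call $(e,\theta)$ *globally attainable* if such a solution starts from every point of $\Omega$. We call it *infeasible* if no such solution exists. For a single class, the controllers of [15] achieve $e=\theta=0$.

## 3. Main Results

### 3.1 Preliminaries

Throughout, $S$ denotes a set of $\ell+1$ classes. Define

$$Z_S=\Big\{m\in\mathbb Z^k:\ m_a=0\text{ for }a\notin S,\ \ \sum_a m_a=0\Big\}.$$

A *resonance* of order $|m|_1$ is a relation $m\cdot u=0$ with $m\in Z_S\setminus\{0\}$. The distance from $u$ to the resonances of order at most $M$, in the norm $|\cdot|_\infty$, is

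$$D_S(u,M)=\min\left\{\frac{|m\cdot u|}{|m|_1}:\ m\in Z_S,\ 0<|m|_1\le M\right\}, \tag{3.1}$$

with $\min\emptyset=+\infty$.

Relative angles are described by the $\ell$-dimensional space $V_S=\mathbb R^S/\mathbb R(1,\dots,1)$, with the norm $\|x\|=\frac12(\max_ax_a-\min_ax_a)$. Let $\Lambda_S$ be the image of $\mathbb Z^S$ in $V_S$. Then $\Lambda_S^*=Z_S$, and the dual norm is $|\cdot|_1$. Vectors of $\mathbb R^k$ are regarded as elements of $V_S$ by restriction to $S$.

The first lemma is a standard transference estimate.

**Lemma 1:** *Let $\Lambda$ be a lattice in an $\ell$-dimensional space with norm $N$, and let $C_0=\sqrt\ell\,2^{\ell(\ell-1)/4}$. There is a basis $b_1,\dots,b_\ell$ of $\Lambda$, with dual basis $m_1,\dots,m_\ell$, such that for all $j$ and $x$*

$$N(b_j)N^*(m_j)\le C_0,\qquad \mathrm{dist}_N(x,\Lambda)\le\sum_{j=1}^{\ell}\langle m_j(x)\rangle N(b_j). \tag{3.2}$$

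The next lemma shows that a velocity error which suffices for avoiding a hole in a torus also suffices for reaching a resonance.

**Lemma 2:** *Let $\Lambda$ be a lattice in an $\ell$-dimensional space $V$ with norm $\|\cdot\|$, and let $u\in V$ and $E,\eta>0$. Suppose that a $C^1$ curve $x:[0,+\infty)\to V$ satisfies $\|\dot x-u\|\le E$ and $\mathrm{dist}(x,\Lambda)>\eta$ at all times. Then there is $m\in\Lambda^*\setminus\{0\}$ with*

$$\|m\|^*\le3\ell C_0/\eta,\qquad |m(u)|\le E\|m\|^*.$$

The proof begins with the transference argument used for ergodization times, see [1], [2], [3]. That argument yields $|m(u)|=O(E/\eta)$, which does not place $u$ near a resonance when $m$ is short. An additional step gives the stated conclusion.

### 3.2 Schedules

An *$(E,M,\beta)$-schedule* for $u$ consists of a smooth map $Y:[0,+\infty)\to\mathbb R^k$ and, for each $S$, a set $\mathcal M_S\subset Z_S$ of at most $\ell$ vectors with $|m|_1\le M$, such that

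$$|Y'(\tau)-u|_\infty\le E,\qquad \max_{m\in\mathcal M_S}\langle m\cdot Y(\tau)\rangle\ge\beta,\qquad\text{for all }\tau\ge0\text{ and all }S. \tag{3.3}$$

A schedule prescribes one phase per class. Lemmas 3 and 4 turn it into a motion of the whole fleet, and Lemma 5 provides schedules for most set-points.

**Lemma 3:** *If $n\le R$, then $\Omega\ne\emptyset$, and any state in $\Omega$ can be steered to any other in finite time without leaving $\Omega$.*

**Lemma 4:** *For every $\beta\in(0,1/2)$ there is $c=c(\beta)\in(0,1)$ with the following property. If $0\le e\le c$, $0<\theta\le c$, $n\le cR$, and $u\in U$ has an $(e+c\theta^2,\,c\theta R,\,\beta)$-schedule, then $(e,\theta)$ is globally attainable.*

**Lemma 5:** *For every $\varepsilon\in(0,1)$ there are $\beta\in(0,1/2)$ and $C_\varepsilon>0$ with the following property. For each $M\ge1$, all $u\in U$ outside a set of measure at most $\varepsilon$ have a $(C_\varepsilon M^{-\ell},\,C_\varepsilon M,\,\beta)$-schedule.*

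### 3.3 Statements of Main Results

The assumptions of Section 2 are in force in all four theorems.

**Theorem 1:** *Let $C_1=48\pi\ell C_0/\big(\gamma(g-W/\ell)\big)$. Suppose that a solution satisfies (P1) and (P2), with $e+\theta^2/2<\gamma/4$. Then, for every set $S$ of $\ell+1$ classes,*

$$D_S(u,C_1\theta R)\le e+\theta^2/2. \tag{3.4}$$

*In particular, $\theta\ge2/(C_1R)$.*

**Theorem 2:** *There is $c\in(0,1)$ such that the following holds for $e,\theta\in[0,c]$ and $n\le cR$. Suppose that some $u'\in\mathbb R^k$ with $|u'-u|_\infty\le e+c\theta^2$ satisfies $D_S(u',c\theta R)=0$ for every $S$. Then $(e,\theta)$ is globally attainable. For $k=\ell+1$, the hypothesis is equivalent to*

$$D_S(u,c\theta R)\le e+c\theta^2. \tag{3.5}$$

**Theorem 3 (worst set-points):** *There are $c,C>0$ such that the following hold for $e,\theta\in[0,c]$ and $n\le cR$.*

*(a) If $(e+\theta^2)(\theta R)^{\ell-1}\ge C$, then $(e,\theta)$ is globally attainable for every $u\in U$.*

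*(b) If $(e+\theta^2)(\theta R)^{\ell-1}\le c$, then $(e,\theta)$ is infeasible for all $u$ in a non-empty open subset of $U$.*

**Theorem 4 (typical set-points):** *For every $\varepsilon\in(0,1)$ there are $c,C>0$, depending on $\varepsilon$, such that the following hold for $e,\theta\in[0,c]$ and $n\le cR$.*

*(a) If $(e+\theta^2)(\theta R)^{\ell}\ge C$, then $(e,\theta)$ is globally attainable for all $u\in U$ outside a set of measure at most $\varepsilon$.*

*(b) If $(e+\theta^2)(\theta R)^{\ell}\le c$, then $(e,\theta)$ is infeasible for all $u\in U$ outside a set of measure at most $\varepsilon$.*

**Remark:** (i) The subsets of $U$ in Theorems 3 and 4 may depend on $e,\theta,R$. For large $R$, the theorems give the following optimal orders.

| | Worst set-points | Typical set-points |
|---|---|---|
| Least $\max(e,\theta)$ | $R^{-(\ell-1)/\ell}$ | $R^{-\ell/(\ell+1)}$ |
| Least $\theta$ when $e=0$ | $R^{-(\ell-1)/(\ell+1)}$ | $R^{-\ell/(\ell+2)}$ |

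(ii) The lower bounds use only $\ell+1$ vehicles, while the upper bounds accommodate $cR$ vehicles. Hence the optimal order is the same on an almost empty road and at a small positive density. Our constant $c$ decreases rapidly with $k$.

(iii) The term $\theta^2$ appears because a weaving vehicle lowers $\dot\varphi_i$ without changing $v_i/r_i$. For this reason, exact speed regulation remains possible.

(iv) After a finite transient, the constructed solutions satisfy $|\tan\delta_i|\le C\sigma_i(\theta+1/R)$.

## 4. Differences with the Straight-Road and Common Set-Point Cases

D1. *Recurrence:* On an infinite straight road, a finite fleet ordered with the fastest class in front needs no further overtaking, so $e=\theta=0$ is possible. On a ring-road the classes meet forever. By Theorem 1, asymptotic lane keeping ($\theta=0$) forces $e\ge\gamma/4$, however long the road is.

D2. *Number of classes:* The assumption $k>\ell$ cannot be removed. If $k\le\ell$ and $n\le R$, each class can be spaced equally on a circle of its own, with radii more than $g$ apart. Lemma 3, which does not involve the classes, then shows that $(0,0)$ is globally attainable.

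D3. *Arithmetic of the set-points:* The results of [15] are the same for all admissible values of the common set-point. Here the values matter. For a fixed rational $u\in U$, Theorems 1 and 2 show that the least $\theta$ with $e=0$ has order $1/R$, with a constant depending on $u$. Section 5 gives a fixed $u$ for which the order is $R^{-1/2}$.

## 5. An Illustrative Example

Let $\ell=2$ and $k=3$. Suppose first that $m\cdot u=0$ for some $m\in Z_S\setminus\{0\}$. All entries of $m$ are non-zero, because the set-points are distinct. Choose $\psi\in\mathbb R^3$ with $m\cdot\psi=1/2$. Let the vehicles of class $a$ move according to

$$X=\psi_a+x+\frac{u_at}{2\pi R},\qquad\text{with offsets $x$ satisfying }\langle m_ax\rangle\le\frac18 .$$

Class $a$ then consists of $|m_a|$ equally spaced platoons, which together cover a quarter of the ring.

Three vehicles of different classes always satisfy $\langle m_1X_1+m_2X_2+m_3X_3\rangle\ge1/8$. Since $m_1+m_2+m_3=0$, they are never abreast. As the order of the resonance grows, the occupied fraction of the ring stays the same. The platoons become shorter, however, and the vehicles must move sideways faster. This is the origin of the bound $|m|_1=O(\theta R)$.

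Next let $u=(u_1,\,u_1+\gamma,\,u_1+\sqrt5\,\gamma)\in U$, so that $m\cdot u=\gamma(m_2+\sqrt5\,m_3)$. The inequality $|m_2^2-5m_3^2|\ge1$ gives $D_S(u,M)\ge\gamma/(\sqrt5M^2)$.

For the reverse estimate, write $(2+\sqrt5)^j=x+\sqrt5\,y$ with $j\ge1$, and take $m=(y-x,x,-y)$. Then $|m|_1=2x$ and $|m\cdot u|\le\gamma/x$. Consecutive values of $x$ have ratio less than $5$, so $D_S(u,M)\le50\gamma/M^2$ for $M\ge4$. By (3.4) and (3.5), the trade-off for this $u$ is $(e+\theta^2)(\theta R)^2\asymp1$.

## 6. Proofs

We use the rescaled time $\tau=t/(2\pi R)$ where convenient. Then $dX_i/d\tau=R\dot\varphi_i$.

**Proof of Lemma 1:** By John's theorem [6], there is a Euclidean norm with $N\le|\cdot|\le\sqrt\ell\,N$. By [11, Proposition 1.6], $\Lambda$ has a basis with $\prod_j|b_j|\le2^{\ell(\ell-1)/4}\det\Lambda$. Hadamard's inequality gives $|m_j|\le\prod_{i\ne j}|b_i|/\det\Lambda$. Together with $N^*(m_j)\le\sqrt\ell\,|m_j|$, this proves the first inequality in (3.2). The second follows by rounding the coefficients in $x=\sum_jm_j(x)b_j$. ◁

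**Proof of Lemma 2:** Let $B$ be the closed unit ball of $V$ and let $T=\eta/(2E)$. Let $N$ be the norm with unit ball $[-T,T]u+\frac\eta2B$. Then

$$N^*(m)=\frac\eta2\,\nu(m),\qquad\text{where }\nu(m)=\|m\|^*+|m(u)|/E.$$

We claim that $\mathrm{dist}_N(x(t),\Lambda)>1$ for $t\ge T$. Otherwise $\|x(t)-t'u-\lambda\|\le\eta/2$ for some $\lambda\in\Lambda$ and $|t'|\le T$. Since $\|x(t-t')-x(t)+t'u\|\le ET=\eta/2$, this gives $\|x(t-t')-\lambda\|\le\eta$, a contradiction.

Take the basis of Lemma 1 for $N$. For every $t\ge T$, (3.2) provides an index $j$ with $\langle m_j(x(t))\rangle N(b_j)>1/\ell$. This index satisfies $N(b_j)>2/\ell$, and hence

$$m_j(x(t))\notin\mathbb Z,\qquad \nu(m_j)<A:=\ell C_0/\eta. \tag{6.1}$$

Let $j$ be such an index for $t=T$. If $|m_j(u)|\le E\|m_j\|^*$, we are done. Otherwise the derivative of $m_j(x(t))$ has constant sign and is bounded away from zero. Hence $m_j(x(t))$ is an integer at some later time. At that time, (6.1) holds for an index $j'\ne j$.

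The real span of $m_j$ and $m_{j'}$ contains a functional $\mu$ with $\mu(u)=0$ and $\|\mu\|^*=2A$. Rounding its two coefficients to the nearest integers gives $m\in\Lambda^*$ with $\nu(m-\mu)<A$. Therefore $A<\|m\|^*<3A$, and

$$|m(u)|=|(m-\mu)(u)|<EA<E\|m\|^*.\qquad◁$$

**Proof of Lemma 3:** Let $\mathcal Q$ be the open set of admissible positions of the fleet. By (2.2), two vehicles with $\langle X_i-X_j\rangle\ge1/n$ are at a safe distance, whatever their radii. In particular, $\Omega\neq\emptyset$.

We first show that $\mathcal Q$ is connected. Perturb a given configuration so that all angles are distinct. Keeping the radii fixed, move each cyclic gap between the $X_i$ linearly to $1/n$. During this motion, $\langle X_i-X_j\rangle$ is at least the smaller of its initial value and $1/n$. Since $d_{i,j}$ increases with $\langle X_i-X_j\rangle$, the path stays in $\mathcal Q$.

In an equally spaced configuration, the radii can be changed freely and the fleet can be rotated. Two consecutive vehicles can also exchange places, by passing at radii more than $g$ apart, which (2.3) allows. Hence $\mathcal Q$ is connected.

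At each radius, the admissible velocities $(\dot r,\dot\varphi)=(-v\sin s,\,v\cos s/r)$ form an open convex set. This set contains $(0,\omega_0)$, where $\omega_0=1/(2R)$. Every smooth motion in $\mathcal Q$ with admissible velocities solves (2.1) with

$$F_i=\dot v_i,\qquad \tan\delta_i=\sigma_i\left(\frac{\dot s_i}{v_i}+\frac{\cos s_i}{r_i}\right). \tag{6.2}$$

Work in the frame that rotates with angular speed $\omega_0$. Choose a smooth path $\Gamma:[0,1]\to\mathcal Q$ between the two given positions, such that $\Gamma'(0)$ and $\Gamma'(1)$ are the given velocities relative to this frame. Consider the motion $\Gamma(\zeta(t))$.

For $\zeta$ near $0$ or $1$, every $\dot\zeta\in[0,1]$ is admissible, by openness and convexity. For the remaining $\zeta$, every sufficiently small $\dot\zeta\ge0$ is admissible, by compactness. We can therefore choose $\zeta$ with $\dot\zeta=1$ at both ends and with total duration a multiple of $2\pi/\omega_0$. This motion joins the two states. ◁

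**Proof of Lemma 4:** Set $E=e+c\theta^2$ and $M=c\theta R$. We impose finitely many smallness conditions on $c$, starting with $c<\min\{\Theta,\,1-u_+,\,u_-/48,\,\beta/(4k)\}$. All other constants in this proof may depend on $\beta$, but not on $c$.

*Step 1: Offsets within a class.* Let $\mathcal M=\bigcup_S\mathcal M_S$, which has at most $J=\ell\binom{k}{\ell+1}$ elements. For each class $a$, define

$$\mathcal A_a=\{x\in\mathbb R/\mathbb Z:\ \langle m_ax\rangle\le\beta/(2k)\text{ for all }m\in\mathcal M\}.$$

We use the usual pigeonhole bound for Bohr sets, see [14]. Divide $(\mathbb R/\mathbb Z)^{\mathcal M}$ into cubes of side $1/\lceil2k/\beta\rceil$. Under the map $x\mapsto(m_ax)_{m\in\mathcal M}$, some cube has a preimage of measure at least $\mu=\lceil2k/\beta\rceil^{-J}$. Subtracting one of its points from this preimage gives a subset of $\mathcal A_a$.

Consequently, a maximal subset of $\mathcal A_a$ with mutual distances at least $1/R$ has at least $\mu R/2$ points. For $c\le\mu/2$, we can thus give each vehicle an offset $x_i\in\mathcal A_{a(i)}$, with offsets in the same class at least $1/R$ apart.

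Define the reference angles

$$\hat X_i(\tau)=Y_{a(i)}(\tau)+x_i-\frac{u_-\theta^2}{24}\,\tau .$$

Suppose that vehicles $i_a$, one from each class $a\in S$, have reference angles within circular distance $D$ of a common point. Take $m\in\mathcal M_S$ with $\langle m\cdot Y\rangle\ge\beta$. Since $\sum_am_a=0$,

$$MD\ \ge\ \Big\langle\sum_{a\in S}m_a\hat X_{i_a}\Big\rangle\ \ge\ \beta-(\ell+1)\frac{\beta}{2k}\ \ge\ \frac\beta2 . \tag{6.3}$$

*Step 2: Speeds.* Define $\tilde u(\tau)=u+(e/E)(Y'(\tau)-u)$. Then

$$|\tilde u-u|_\infty\le e,\qquad |Y'-\tilde u|_\infty\le c\theta^2,\qquad u_-/2\le\tilde u_a<1.$$

It follows that $\tilde u_{a(i)}-\hat X_i'$ lies between $u_-\theta^2/48$ and $u_-\theta^2/16$. Hence

$$\frac{u_-}{48}\,\theta^2\le1-\frac{\hat X_i'}{\tilde u_{a(i)}}\le\frac{\theta^2}{8}. \tag{6.4}$$

In particular, $0<\hat X_i'<1$.

*Step 3: Lateral positions.* We use a continuous version of layering by longest chains. A *chain* ending at $i$ is a sequence of vehicles $i_0,\dots,i_q=i$, $q\ge0$, with strictly increasing classes. With $G=4kM/\beta$, its *value* is

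$$\sum_{l=1}^{q}\Big[1-G\big(\langle\hat X_{i_l}-\hat X_{i_{l-1}}\rangle-1/R\big)_+\Big].$$

Let $h_i(\tau)$ be the largest value of a chain ending at $i$. The chain with $q=0$ shows that $h_i\ge0$.

A chain with $q<\ell$ has value at most $\ell-1$. If $q\ge\ell$, then (6.3) shows that the circular distances along the chain add up to at least $\beta/(2M)$. Moreover, $k/R\le\beta/(4M)$. The value of such a chain is therefore at most $k-G\beta/(4M)=0$. Thus $0\le h_i\le\ell-1$.

Each $h_i$ is Lipschitz with constant $kG$. If $\langle\hat X_i-\hat X_j\rangle<1/R$ and $i\ne j$, then the two classes differ, say $a(j)<a(i)$. Extending an optimal chain for $j$ gives $h_i\ge h_j+1$.

Let $\Delta=(W-(\ell-1)g)/(\ell+1)>0$, and define the reference radii

$$\hat r_i=R-W+\Delta+(g+\Delta)h_i\ \in\ [R-W+\Delta,\ R-\Delta].$$

We have shown that, for $i\ne j$ and at all times,

$$\langle\hat X_i-\hat X_j\rangle\ge1/R\qquad\text{or}\qquad|\hat r_i-\hat r_j|\ge g+\Delta. \tag{6.5}$$

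Also, $\log\hat r_i$ is Lipschitz with constant $2(g+\Delta)kG/R\le Cc\theta$.

*Step 4: Realization by weaving.* This step is a one-dimensional convex integration, see [5]. Fix a vehicle of class $a$ and drop its index. We impose $v=r\tilde u_a/R$. Then $0<v<1$ and $R|v/r-\omega_a^*|\le e$.

In the variable $z=\int_0^\tau\tilde u_a$, the first two equations of (2.1) become

$$\frac{dP}{dz}=(\cos s,\sin s),\qquad\text{where }P=\Big(X,\,-\frac{\log r}{2\pi}\Big).$$

Let $\hat P$ be the corresponding reference curve. By (6.4) and Step 3, $d\hat P/dz$ lies almost everywhere in the rectangle

$$\big[1-\theta^2/8,\ 1-u_-\theta^2/48\big]\times[-Cc\theta,\ Cc\theta].$$

Divide the $z$-axis into intervals of length $z_0$. On each interval, the mean $(y_1,y_2)$ of $d\hat P/dz$ lies in the same rectangle.

Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes near the endpoints and equals $1$ on $[1/4,3/4]$. Since $\int_0^1\cos(\theta\chi)\le1-\theta^2/8$, there is $A\in(0,\theta]$ with $\int_0^1\cos(A\chi)=y_1$. It satisfies $A^2/2\ge1-y_1\ge u_-\theta^2/48$. For small $c$, therefore,

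$$\int_0^1\sin(A\chi)\ge A/4\ge2|y_2|.$$

Choose $f\in[1/4,3/4]$ with $(2f-1)\int_0^1\sin(A\chi)=y_2$. On the first fraction $f$ of the interval, let $s$ be a rescaled copy of $A\chi$. On the rest, let it be a rescaled copy of $-A\chi$.

The resulting function $s$ is smooth, satisfies $|s|\le\theta<\Theta$, and gives $(\cos s,\sin s)$ the mean $(y_1,y_2)$. Starting from $P(0)=\hat P(0)$, we obtain $P=\hat P$ at all division points. In between, each coordinate of $P-\hat P$ is at most $2z_0$ in absolute value.

Take $z_0=c'/R$, with a constant $c'$ so small that $|X-\hat X|<1/(4R)$ and $|r-\hat r|<\Delta/2$. Then all vehicles stay on the road, and (2.2) and (6.5) give $d_{i,j}>1$. With the inputs (6.2), this motion satisfies (P1) and (P2). Since $|\dot s|\le C\theta/(z_0R)$, it also satisfies the bound in Remark (iv).

By Lemma 3, its initial state can be reached from every point of $\Omega$. ◁

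**Proof of Lemma 5:** Let $T=M^{\ell-1}$. For each $S$, let $N=N_S$ be the norm on $V_S$ with unit ball $[-T,T]u+M^{-1}B$, where $B$ is the unit ball of $\|\cdot\|$. Then $N^*(m)=T|m\cdot u|+|m|_1/M$.

*Step 1: The exceptional set.* For $\kappa\in(0,1)$, discard all $u$ such that $N_S^*(m)<\kappa$ for some $S$ and some $m\in Z_S\setminus\{0\}$. Such an $m$ has $|m|_1<\kappa M$, and it confines $u$ to a slab of measure at most $C\kappa/(T|m|_1)$. At most $Cj^{\ell-1}$ vectors of $Z_S$ have $|m|_1=j$. The discarded measure is therefore at most

$$\frac{C\kappa}{T}\sum_{1\le j\le\kappa M}j^{\ell-2}\le C\kappa^\ell .$$

Fix $\kappa$ so that this is at most $\varepsilon$, and consider any remaining $u$. From now on, constants may depend on $\varepsilon$.

*Step 2: The sets $\mathcal M_S$.* Let $\mathcal M_S$ be the dual basis given by Lemma 1 for $\Lambda_S$ and $N$. Then $N(b_j)\le C_0/\kappa$. With volume on $V_S$ normalized by $\det\Lambda_S=1$, the unit ball of $N$ has volume at most $CTM^{1-\ell}=C$.

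Any $\lambda\in\Lambda_S\setminus\{0\}$ forms an independent set with some $\ell-1$ of the $b_j$, and this set has determinant at least $1$ in absolute value. Normalize these vectors to $N$-length $1$. Together with their negatives, they span a subset of the unit ball with volume at least

$$\frac{2^\ell}{\ell!}\cdot\frac{(\kappa/C_0)^{\ell-1}}{N(\lambda)}.$$

Hence there is a constant $c_1>0$ such that

$$N(\lambda)\ge c_1\qquad\text{for all }\lambda\in\Lambda_S\setminus\{0\}. \tag{6.6}$$

By (3.2), it follows that $|m|_1\le MN^*(m)\le C_0M/c_1$ for all $m\in\mathcal M_S$.

*Step 3: A plane of phases.* Let $y=(u_1^2,\dots,u_k^2)$, and define $\Psi:\mathbb R^2\to\mathbb R^k$ by

$$\Psi(t,h)=tTu+hy/M.$$

Each $S$ contains at least three distinct set-points, so $u$ and $y$ are independent in $V_S$. By compactness of $U$, there is $c_2>0$ with $\|tu+hy\|\ge c_2(|t|+|h|)$.

If $N(\Psi(t,h))=\nu$, then $\|(t-t')TMu+hy\|\le\nu$ for some $|t'|\le\nu$. Since $TM\ge1$, we get $|t|+|h|\le(1+1/c_2)\nu$. Thus, for every $S$,

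$$\frac{|t|+|h|}{1+1/c_2}\le N_S(\Psi(t,h))\le|t|+|h|. \tag{6.7}$$

For $\rho\in(0,1)$, call each set

$$\{(t,h):\ N_S(\Psi(t,h)-\lambda)\le\rho\},\qquad\lambda\in\Lambda_S,$$

an *obstacle*. If this obstacle meets the box $[j-1,j+1]\times[0,1]$, then $N_S(\lambda-\Psi(j,0))\le3$. By (6.6) and a volume comparison, each such box meets at most $J$ obstacles, counted over all $S$. Here $J$ is independent of $j$, $\rho$ and $M$. By (6.7), we can fix a constant $\rho$ so that every obstacle has diameter at most $1/(2J)$.

*Step 4: Avoiding the obstacles.* The projections of the obstacles meeting a box are covered, on either axis, by $J$ intervals of total length at most $1/2$. For each integer $j\ge0$, we can therefore choose:

- a number $h_j\in[0,1]$ such that $[j-1,j+1]\times\{h_j\}$ meets no obstacle;
- an open interval $I_j\subset[j,j+1]$, of length at least $1/(2J+2)$, such that $I_j\times[0,1]$ meets no obstacle.

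On $[j,j+1]$, let $h(t)$ equal $h_j$ to the left of $I_j$ and $h_{j+1}$ to the right of $I_j$, with a smooth monotone transition on $I_j$. This can be done with $|h'|\le C$, and the graph of $h$ avoids all obstacles.

Define $Y(\tau)=\Psi(\tau/T,h(\tau/T))$. Then $|Y'-u|_\infty\le C/(TM)=CM^{-\ell}$. Moreover, $\mathrm{dist}_{N_S}(Y(\tau),\Lambda_S)>\rho$ for all $S$ and $\tau$. By (3.2), the second condition in (3.3) holds with $\beta=\rho\kappa/(\ell C_0)$. ◁

**Proof of Theorem 1:** Take $e'>e$ and $\theta'>\theta$ with $E:=e'+\theta'^2/2<\gamma/4$. Select one vehicle from each class $a\in S$, and label it by $a$. For all large $\tau$, (2.1) and (P2) give

$$\left|\frac{dX_a}{d\tau}-u_a\right|\le\left|\frac{Rv_a}{r_a}-u_a\right|+u_a(1-\cos s_a)\le E,\qquad\left|\frac{dr_a}{d\tau}\right|\le2\pi R\theta'.$$

Set

$$\eta=\frac{\gamma(g-W/\ell)}{16\pi\theta'R}.$$

We claim that $X=(X_a)_{a\in S}$ satisfies $\mathrm{dist}(X(\tau),\Lambda_S)>\eta$ for all large $\tau$.

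Suppose that this fails at a large time $\tau_0$. Then $\langle X_a-X_b\rangle\le2\eta$ at $\tau_0$, for all $a,b\in S$. Among the $\ell+1$ vehicles there are two with $|r_a-r_b|<W/\ell$ at $\tau_0$. The derivative of $X_a-X_b$ has constant sign and absolute value at least $\gamma/2$. Hence $X_a-X_b$ is an integer at some time within $4\eta/\gamma$ of $\tau_0$. At that time,

$$|r_a-r_b|<\frac W\ell+4\pi R\theta'\cdot\frac{4\eta}{\gamma}=g.$$

So $d_{a,b}=|r_a-r_b|/g<1$, which contradicts (P1) and proves the claim.

Lemma 2 now gives $m\in Z_S\setminus\{0\}$ with

$$|m|_1\le3\ell C_0/\eta=C_1\theta'R,\qquad |m\cdot u|\le E|m|_1.$$

Let $e'\downarrow e$ and $\theta'\downarrow\theta$. Only finitely many vectors $m$ can occur, so one of them satisfies both limiting inequalities. This proves (3.4). Finally, every non-zero $m\in Z_S$ has $|m|_1\ge2$, which gives the bound on $\theta$. ◁

**Proof of Theorem 2:** Let $K=\binom{k}{\ell+1}$ and $\beta=1/(4K)$, and take $c=c(\beta)$ from Lemma 4. The hypothesis forces $\theta>0$. For each $S$, choose $m^S\in Z_S\setminus\{0\}$ with $|m^S|_1\le c\theta R$ and $m^S\cdot u'=0$.

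The set of $\psi\in[0,1]^k$ with $\langle m^S\cdot\psi\rangle<\beta$ has volume $2\beta$. Since $2\beta K<1$, some $\psi$ lies in none of these sets. Then $Y(\tau)=\psi+\tau u'$ and $\mathcal M_S=\{m^S\}$ form an $(e+c\theta^2,\,c\theta R,\,\beta)$-schedule, and Lemma 4 applies.

For $k=\ell+1$ there is only one set $S$. The equivalence with (3.5) holds because $|m\cdot u|/|m|_1$ is the $|\cdot|_\infty$-distance from $u$ to the hyperplane $m^\perp$. ◁

**Proof of Theorem 3:** (a) Let $c_*$ be the constant of Theorem 2, and take $c\le\min(c_*,1/2)$. Set $E=e+c_*\theta^2\in(0,1)$ and $q=\lceil1/E\rceil$. Define $u'_a=\lfloor qu_a\rfloor/q$, so that $|u'-u|_\infty\le E$.

We find resonances by the pigeonhole argument of Siegel's lemma. Let $H=\lfloor((\ell+1)^2q)^{1/(\ell-1)}\rfloor$. As $z$ ranges over $\{0,\dots,H\}^S$, the integer pair $\big(\sum_az_a,\ \sum_az_aqu_a'\big)$ takes at most

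$$(\ell+1)^2q(H+1)^2<(H+1)^{\ell+1}$$

values. Two different vectors $z$ therefore give the same pair. Their difference $m\in Z_S\setminus\{0\}$ satisfies $m\cdot u'=0$ and

$$|m|_1\le(\ell+1)H\le C'(e+\theta^2)^{-1/(\ell-1)}.$$

The right-hand side is at most $c_*\theta R$ if $C$ is large. Theorem 2 applies.

(b) Fix $S$ and a rational point $u^\circ$ in the interior of $U$. In $V_S$ we have $u^\circ=\alpha b_1$, with $\alpha>0$ and $b_1$ primitive in $\Lambda_S$. Complete $b_1$ to a basis $b_1,\dots,b_\ell$ of $\Lambda_S$, represented by integer vectors supported on $S$. There is $C_2\ge1$ such that

$$|m|_1/C_2\le\max_j|m\cdot b_j|\le C_2|m|_1\qquad\text{for all }m\in Z_S.$$

For $M\ge1$, set

$$\zeta=\frac1{4C_2M},\qquad u=u^\circ+\alpha\sum_{j=2}^{\ell}\zeta^{j-1}b_j .$$

This point is interior to $U$ for all $M\ge M_0$, where $M_0\ge1$ is a constant.

Let $m\in Z_S$ satisfy $0<|m|_1\le M$, and let $j$ be the first index for which the integer $m\cdot b_j$ is non-zero. If $j<\ell$, then

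$$|m\cdot u|\ge\alpha\zeta^{j-1}\Big(1-\frac{C_2M\zeta}{1-\zeta}\Big)\ge\frac\alpha2\,\zeta^{\ell-2}\ge2\alpha C_2\,\zeta^{\ell-1}|m|_1 .$$

If $j=\ell$, then $|m\cdot u|=\alpha\zeta^{\ell-1}|m\cdot b_\ell|\ge\alpha\zeta^{\ell-1}|m|_1/C_2$. Hence $D_S(u,M)\ge c_3M^{1-\ell}$ for a constant $c_3>0$.

Take $M=\max(M_0,C_1\theta R)$. For small $c$, the hypotheses give

$$e+\theta^2/2<\min\{\gamma/4,\ c_3M^{1-\ell}\}.$$

Since $D_S(\cdot,M)$ is continuous and $D_S(\cdot,C_1\theta R)\ge D_S(\cdot,M)$, inequality (3.4) fails on a neighborhood of $u$. Theorem 1 completes the proof. ◁

**Proof of Theorem 4:** (a) Take $\beta$ and $C_\varepsilon$ from Lemma 5, and $c_*=c(\beta)$ from Lemma 4. Let $c\le\min(c_*,1/2)$ and $M=c_*\theta R/C_\varepsilon$. If $C$ is large, the hypothesis implies $M\ge1$ and

$$C_\varepsilon M^{-\ell}\le c_*(e+\theta^2)\le e+c_*\theta^2.$$

By Lemma 5, all $u$ outside a set of measure at most $\varepsilon$ have an $(e+c_*\theta^2,\,c_*\theta R,\,\beta)$-schedule. Lemma 4 applies.

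(b) Take $c$ so small that $E:=e+\theta^2/2<\gamma/4$, and fix $S$. By Theorem 1, a solution with (P1) and (P2) can exist only if $u$ lies in one of the slabs

$$\{u\in U:\ |m\cdot u|\le E|m|_1\},\qquad m\in Z_S,\quad 0<|m|_1\le C_1\theta R.$$

Each slab has measure at most $C'E$, and there are at most $(3C_1\theta R)^\ell$ of them. Their union has measure at most $C'(3C_1)^\ell c$, which is at most $\varepsilon$ for small $c$. ◁

## 7. Conclusions

The convergence results of [15] cannot be extended to more set-points than the number of vehicles that fit abreast. For a fixed number of separated set-points on a long ring-road, we determined the unavoidable speed and orientation errors up to constant factors, in the worst case and in the typical case. The optimal motions exploit resonances among the set-points, and they remain available at a small positive traffic density.

Two questions remain open. The first is whether decentralized feedback can attain the same accuracy. The second is how the largest admissible density depends on the number of classes.
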